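# Large dimensional efficiency of margin based classifiers for Gaussian classes: a sharp factor e/2 for the tuned support vector machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical studies suggest that margin-based classifiers perform alike once they are tuned. We ask how much data a poor choice of loss can waste after tuning. We consider two Gaussian classes with commuting covariance matrices, a ridge penalty, and sample sizes proportional to the dimension. The competitors are all convex nonincreasing losses satisfying a mild growth condition, provided that the fitted normal vector does not vanish in the limit. Performance is measured by the limiting standardized separation of each class, and one cost per class is tuned. We prove that the squared hinge loss is optimal in this family, and that the support vector machine outperforms every competitor when given $e/2\approx1.36$ times as many observations. The constant is the best possible. For penalized logistic regression, distance weighted discrimination and the smooth large-margin unified machines no such constant exists, already in a model with one spike. For balanced classes with a common covariance, a single tuning parameter suffices and the comparisons hold for the classification precision itself.

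**Keywords:** SVM, DWD, logistic regression, relative efficiency, tuning parameter

## 1 Introduction

A margin-based classifier is specified by a loss function and a tuning parameter. The tuning parameter is routinely chosen from the data, whereas the loss is usually fixed in advance. It is therefore useful to know what can be lost by fixing the wrong one.

Huang and Yang (2019) compared the support vector machine (SVM), penalized logistic regression (PLR), distance weighted discrimination (DWD) and the large-margin unified machine (LUM) in the limit $n,p\to\infty$ with $n/p$ fixed. They derived nonlinear equations for the precision by the replica method and solved them numerically in spiked covariance models. In their examples the tuned methods are close to each other, with the SVM slightly behind.

The purpose of this paper is to find out whether this closeness holds uniformly over models. We measure the price of a loss by the factor by which the sample must be enlarged for it to match a competitor, and we ask which losses have a bounded price. For Gaussian classes with commuting covariances, and for the family of losses defined in Section 2, the answer is as follows.

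- The squared hinge loss has no price: after tuning it matches every other loss with the same data.
- The worst-case price of the hinge loss is exactly $e/2$.
- The worst-case price of PLR, DWD, smooth LUM and the exponential loss is infinite, even when the only competitor is the SVM.

Thus the method that comes last in the numerical comparison is the only one of the four with a uniform guarantee.

**Related work.** The closest result is that of Mai and Liao (2019). For Gaussian classes with a common covariance, they proved that the tuned square loss is optimal among smooth convex losses. We borrow their idea of holding the effective ridge parameter fixed and comparing second moments of the dual weights. The square loss increases at large margins, so it lies outside the large-margin family, and their theorem does not rank the members of that family. We identify the best member, allow unequal covariances and class sizes, and determine the worst-case price of the standard members.

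For fixed $p$ and no penalty, Efron (1975) computed the efficiency of logistic regression relative to linear discriminant analysis. Lee and Wang (2015) extended this to the SVM and boosting. Ben-David et al. (2012) showed that the hinge loss is optimal up to a factor 2 for a different criterion, a distribution-free bound on the population error. The form of our main statement is modelled on the bound of Hodges and Lehmann (1956) for the Wilcoxon test.

Rigorous limits for convex classifiers on Gaussian mixtures appear in Mignacco et al. (2020), Loureiro et al. (2021) and Akhtiamov et al. (2024). Proposition 1 below is of this known type. We prove it because we need existence of solutions, nonsmooth losses and a fitted intercept together.

Section 2 defines the classifiers and Section 3 describes their limits. Section 4 gives the efficiency bounds. Section 5 uses a spiked model to show that the constant is sharp and that the other methods have none. Section 6 concludes, and the proofs are in the Appendix.

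## 2 The Margin-Based Classifiers

We observe $(\mathbf x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, with $n_j$ observations in class $j$. Class indices take the values $+$ and $-$, read as $\pm1$ in formulas. The classifier is the sign of $\mathbf x^T\hat{\mathbf w}+\hat w_0$, where $(\hat{\mathbf w},\hat w_0)$ minimizes

$$
\frac1p\sum_{i=1}^n V_{y_i}\big(y_i(\mathbf x_i^T\mathbf w+w_0)\big)+\frac12\|\mathbf w\|^2. \tag{1}
$$

A loss $V:\mathbb R\to[0,\infty)$ is called *admissible* if it is convex and nonincreasing, $V(0)>\inf V$, and it is either Lipschitz or differentiable with $|V'(u)|\le Ke^{K|u|}$ for some $K$. The two classes may have different admissible losses $V_+$ and $V_-$.

To *tune* a loss $V$ means to take $V_j=C_jV$ and choose the costs $C_\pm>0$, which do not depend on $p$. Equal costs $C_\pm=1/\lambda$ give the usual formulation with one penalty parameter. The main examples are

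$$
\text{SVM: }(1-u)_+,\qquad \text{squared hinge: }(1-u)_+^2,\qquad \text{PLR: }\log(1+e^{-u}),
$$

$$
\text{LUM: }\ V(u)=1-u\ \text{ for } u\le\tfrac{c}{1+c},\qquad V(u)=\tfrac1{1+c}\Big(\tfrac{a}{(1+c)u-c+a}\Big)^a\ \text{ otherwise}.
$$

Smooth LUM (Liu et al., 2011) has $a>0$ and $0\le c<\infty$. DWD (Marron et al., 2007) is the case $a=c$.

## 3 Asymptotic Performance

**Assumption 1.** The observations are independent, class $j$ has law $N(j\boldsymbol\mu,\Sigma_j)$, and $n_j/p\to\alpha_j\in(0,\infty)$. The matrices $\Sigma_\pm$ share orthonormal eigenvectors $\mathbf v_k$, whose eigenvalue pairs $\ell^{(k)}=(\ell^{(k)}_+,\ell^{(k)}_-)$ lie in a fixed compact subset of $(0,\infty)^2$. The measures $p^{-1}\sum_k\delta_{\ell^{(k)}}$ and $\sum_k(\mathbf v_k^T\boldsymbol\mu)^2\delta_{\ell^{(k)}}$ converge weakly to $\rho$ and to a finite measure $\nu\neq0$.

This includes the Gaussian case of the spiked model of Huang and Yang (2019), with different noise levels and spike strengths in the two classes. We call the model *balanced* if $\Sigma_+=\Sigma_-$ and $\alpha_+=\alpha_-$.

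Write $\|\mathbf w\|_j^2=\mathbf w^T\Sigma_j\mathbf w$. Let $z$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. For $\xi_\pm\ge0$ put $Q(\ell)=(1+\xi_+\ell_++\xi_-\ell_-)^{-1}$ and

$$
A=\int Q\,d\nu,\qquad B_i=4\int \ell_iQ^2d\nu,\qquad q_j=\int\ell_jQ\,d\rho,\qquad D_{ij}=\int\ell_i\ell_jQ^2d\rho .
$$

Let $\operatorname{prox}_{qV}(a)$ be the minimizer of $V(u)+(u-a)^2/(2q)$. Given $m,w_0\in\mathbb R$ and $\sigma_\pm,\xi_\pm>0$, define

$$
a_j=m+jw_0+\sigma_jz,\qquad g_j=\{\operatorname{prox}_{q_jV_j}(a_j)-a_j\}/q_j\ \ge 0 .
$$

These six parameters are required to satisfy

$$
\alpha_+Eg_+=\alpha_-Eg_-=:\eta,\qquad \xi_j\sigma_j=-\alpha_jE(zg_j), \tag{2}
$$

$$
m=2\eta A,\qquad \sigma_i^2=\eta^2B_i+\sum_j\alpha_jE(g_j^2)D_{ij}. \tag{3}
$$

We call a classifier *regular* if (2)–(3) has a solution.

**Proposition 1.** *Let Assumption 1 hold and let $V_\pm$ be admissible.*

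*(a) For any solution of (2)–(3), $(\boldsymbol\mu^T\hat{\mathbf w},\hat w_0,\|\hat{\mathbf w}\|_+,\|\hat{\mathbf w}\|_-)\to(m,w_0,\sigma_+,\sigma_-)$ in probability.*

*(b) If the classifier is not regular, then $\|\hat{\mathbf w}\|\to0$ in probability. It is regular whenever both losses are differentiable.*

*(c) In a balanced model with $V_+=V_-$ differentiable at $0$, the classifier is regular and $w_0=0$.*

The collapse in (b) is the familiar degeneracy of losses with a kink (Rifkin et al., 1999). We compare regular classifiers only.

The limiting precision in class $j$ is $\Phi\{(m+jw_0)/\sigma_j\}$. We measure performance by the *separations*

$$
s_j=m/\sigma_j>0 .
$$

Moving the intercept produces exactly the precision pairs $(\Phi(x_+),\Phi(x_-))$ with $x_+/s_++x_-/s_-=2$. Suppose that one classifier has larger $s_+$ and larger $s_-$ than another. Then, after a shift of its intercept, it improves in both classes on any pair of precisions at least $1/2$ that the other can reach. It also has a larger area under the ROC curve.

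In a balanced model $s_+=s_-=s$. The average precision is then at most $\Phi(s)$, with equality when $w_0=0$.

The role of the loss becomes clearer after a change of variables. A *profile* is a function $\psi(z)\ge0$ with $E\psi=1$ and $E\psi^2<\infty$. Its *tilt* is $-E(z\psi)$. For a regular classifier let

$$
\psi_j=g_j/Eg_j,\qquad t_j=-E(z\psi_j),\qquad c_j=E\psi_j^2 .
$$

By (2), $t_j=\xi_j\sigma_j/\eta$. Hence (3) becomes

$$
s_i=\frac{2A\xi_i}{t_i},\qquad \Big(\frac{t_i}{\xi_i}\Big)^2=B_i+\sum_jD_{ij}\frac{c_j}{\alpha_j}. \tag{4}
$$

The coefficients $A$, $B_i$ and $D_{ij}$ depend only on $\xi_\pm$ and the model. The loss and the sample size enter the right side of the second equation through the ratios $c_j/\alpha_j$. A loss whose profile has a larger second moment can therefore be compensated by a proportionally larger sample.

## 4 Efficiency After Tuning

Let $L(k)=E(k-z)_+$, so that $L'=\Phi$. Both $\Phi$ and $L$ are strictly log-concave, and both $\varphi/\Phi$ and $\Phi/L$ decrease from $\infty$ to $0$. Let $\kappa$ be the inverse function of $\Phi/L$. For each $t>0$ we single out two profiles with tilt $t$:

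- the *ramp* $(k-z)_+/L(k)$ with $k=\kappa(t)$, whose second moment we call $c_0(t)$;
- the *step* $1\{z<k\}/\Phi(k)$ with $\varphi(k)/\Phi(k)=t$, whose second moment and height both equal $c_1(t)=1/\Phi(k)$.

**Lemma 1.** *(a) A profile $\psi$ with tilt $t>0$ satisfies $E\psi^2\ge c_0(t)$, with equality only for the ramp. It also satisfies $\sup\psi\ge c_1(t)$ and $E\psi^2\ge e^{t^2/2}$. The functions $c_0$ and $c_1$ are convex and increasing.*

*(b) For all $t>0$ we have $c_1(t)<\frac e2\,c_0(t)$. As $t\to\infty$, $c_1(t)\sim t/\{e\varphi(t)\}$ and $c_1(t)/c_0(t)\to e/2$.*

The optimality of truncated linear weights in (a) is familiar from survey calibration (Deville and Särndal, 1992). The squared hinge loss produces ramps, and the hinge loss produces profiles that are at least as good as steps. The remaining work is to show that suitable costs reproduce the competitor's $\xi_\pm$.

**Theorem 1.** *Under Assumption 1, consider a regular classifier with admissible losses $V_\pm$ and separations $s_\pm$. There are costs for which the squared hinge classifier, at the same $\alpha_\pm$, has separations $s'_\pm\ge s_\pm$. Both inequalities are strict unless each $V_j$ has the form $C(b-u)_+^2+\text{const}$. In a balanced model the costs can be taken equal.*

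**Theorem 2.** *Under the assumptions of Theorem 1, let $\gamma\ge e/2$. There are costs for which the SVM at sample ratios $\gamma\alpha_\pm$ is regular and has separations $s'_\pm>s_\pm$. In a balanced model the costs can be taken equal.*

In a balanced model, then, the ordinary SVM with one tuned parameter, its own intercept and 36% more data has higher limiting precision than any regular competitor. The factor does not depend on the loss, the spectrum, the signal or $n/p$.

## 5 Sharpness in a Spiked Model

For $0<\omega\le1$, the *one-spike model* is the balanced model with $\alpha_\pm=\alpha/2$ and

$$
\Sigma_\pm=I_p+\omega\mathbf v\mathbf v^T,\qquad \|\mathbf v\|=1,\qquad \|\boldsymbol\mu\|=\mu,\qquad (\mathbf v^T\boldsymbol\mu)^2=\mu^2/2 .
$$

The spike is thus at $45^\circ$ to the signal.

**Theorem 3.** *For every $0<\gamma<e/2$ there are $\mu$, $\omega$ and $\alpha$ for which the squared hinge classifier at $\alpha$, with suitable equal costs, has larger separation than every regular SVM at $\gamma\alpha$.*

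We say that an admissible loss has a *smooth tail* if:

- it is differentiable with $V'<0$ everywhere;
- $\log(-V')$ is locally Lipschitz on $[0,\infty)$;
- $\Lambda=-\{\log(-V')\}'$ is eventually positive and regularly varying at infinity.

For smooth LUM and DWD, $\Lambda(u)\sim(a+1)/u$. For PLR and the exponential loss, $\Lambda(u)\to1$. All of these losses have smooth tails.

**Theorem 4.** *Let $V$ have a smooth tail, and let $\alpha>0$ and $\gamma>0$ be arbitrary. There are $\mu$ and $\omega$ for which the SVM at $\alpha$, with suitable equal costs, has larger separation than the classifier with loss $V$ at $\gamma\alpha$, whatever its costs.*

The mechanism is as follows. A misaligned spike rewards profiles with positive tilt. When the classes are far apart, the margins of at least one class lie in a window that is short compared with its distance from zero. On such a window a smooth tail looks exponential, and an exponential profile with tilt $t$ has second moment $e^{t^2}$. The hinge can place its kink inside the window and pays only $e^{(1+o(1))t^2/2}$.

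## 6 Conclusion

Among ridge-penalized large-margin classifiers for Gaussian classes with commuting covariances, the squared hinge is optimal after tuning. The SVM has worst-case efficiency exactly $2/e\approx0.736$, and losses with smooth tails have worst-case efficiency zero.

These statements concern sample size. The examples in Section 5 have strong signals, so the error rates of the methods compared there are small in absolute terms. They do not contradict the numerical findings of Huang and Yang (2019) at moderate signal. Our theorems assert that good costs exist and do not analyze a procedure for selecting them. We have not treated non-Gaussian data, other penalties, or competitors such as the square loss that increase at large margins.

## Appendix

### Proof of Proposition 1(a)

We use the generalized convex Gaussian min-max theorem of Akhtiamov et al. (2024) with two blocks. Let $\mathcal W\subset\mathbb R^{p+1}$ and $\mathcal G_j\subset\mathbb R^{n_j}$ be compact and convex. Let $\Psi$ be continuous, convex in $(\mathbf w,b)\in\mathcal W$ and concave in $\mathbf g\in\mathcal G_+\times\mathcal G_-$. With independent standard Gaussian matrices $G_j$ and vectors $\boldsymbol\zeta_j,\mathbf z_j$, put

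$$
P=\max_{\mathbf g}\Big\{\sum_j\mathbf g_j^TG_j\Sigma_j^{1/2}\mathbf w+\Psi\Big\},\qquad
P^*=\max_{\mathbf g}\Big\{\sum_j\big(\|\mathbf g_j\|\boldsymbol\zeta_j^T\Sigma_j^{1/2}\mathbf w+\|\mathbf w\|_j\mathbf z_j^T\mathbf g_j\big)+\Psi\Big\}.
$$

Let $\mathcal S$ be open in $\mathcal W$. Suppose that there are constants $F_1<F_2$ such that $\min_{\mathcal W}P^*<F_1$ and $\min_{\mathcal W\setminus\mathcal S}P^*>F_2$ with probability tending to one (w.h.p.). The theorem states that the minimizers of $P$ over $\mathcal W$ then lie in $\mathcal S$ w.h.p.

Fix a solution of (2)–(3), a small $\delta>0$ and a large $K$. Let $\mathcal W=\{\|\mathbf w\|\le K,\ |b-w_0|\le\delta\}$. Let $\mathcal S$ be the subset on which $(\boldsymbol\mu^T\mathbf w,b,\|\mathbf w\|_\pm)$ differs from $(m,w_0,\sigma_\pm)$ by less than $\delta$ in every coordinate. For large $K$, $\mathcal S$ lies in the interior of $\mathcal W$. By convexity it suffices to show that the minimizers of (1) over $\mathcal W$ lie in $\mathcal S$ w.h.p.

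Put $V_j^\sharp(g)=\inf_u\{V_j(u)+gu\}$ and $I_j=[0,|V_j'(-p)|]$, using the left derivative. Then $\max_{g\in I_j}\{V_j^\sharp(g)-gu\}\le V_j(u)$, with equality for $u\ge-p$. All margins on $\mathcal W$ exceed $-p$ w.h.p., so (1) has the form $P$. With $R_j(\mathbf w)=\boldsymbol\zeta_j^T\Sigma_j^{1/2}\mathbf w/\sqrt p$, the auxiliary objective is

$$
P^*=\frac{\|\mathbf w\|^2}2+\sum_j\max_{\mathbf g\in I_j^{n_j}}\Big\{\frac1p\sum_i\big[V_j^\sharp(g_i)-g_i(\boldsymbol\mu^T\mathbf w+jb+\|\mathbf w\|_jz_{ji})\big]-\frac{\|\mathbf g\|}{\sqrt p}R_j(\mathbf w)\Big\}.
$$

Let $\beta_j^2=\alpha_jEg_j^2$ and

$$
\tilde{\mathbf w}=(I_p+\xi_+\Sigma_++\xi_-\Sigma_-)^{-1}\Big(2\eta\boldsymbol\mu+\sum_j\beta_j\Sigma_j^{1/2}\boldsymbol\zeta_j/\sqrt p\Big).
$$

By Chebyshev's inequality and (3), the following limits hold in probability: $\boldsymbol\mu^T\tilde{\mathbf w}\to m$, $\|\tilde{\mathbf w}\|_j\to\sigma_j$, $R_j(\tilde{\mathbf w})\to\beta_jq_j$, and $\|\tilde{\mathbf w}\|^2\to N$ for a constant $N$. We take $K>\sqrt N$.

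Let $M_j(a)=\min_u\{V_j(u)+(u-a)^2/(2q_j)\}$, so that $g_j=-M_j'(a_j)$. Define

$$
\mathcal F(x)=\frac N2+\sum_j\big\{\alpha_jEM_j(a_j+jx)-q_j\beta_j^2/2\big\}.
$$

Each $M_j$ is convex and not affine, and $a_j$ has full support, so $\mathcal F$ is strictly convex. By (2), $\mathcal F'(0)=0$. Also $\mathcal F(0)=N/2+\sum_j\alpha_jEV_j(a_j+q_jg_j)$.

*Upper bound.* Fix $0<\epsilon<1$ and let $d_i=(1-\epsilon)q_jg_j(z_{ji})$. Then $\|\mathbf d\|\le\sqrt p\,R_j(\tilde{\mathbf w})$ w.h.p. The Cauchy–Schwarz inequality gives

$$
P^*(\tilde{\mathbf w},w_0)\le\frac{\|\tilde{\mathbf w}\|^2}2+\frac1p\sum_j\sum_iV_j\big(\boldsymbol\mu^T\tilde{\mathbf w}+jw_0+\|\tilde{\mathbf w}\|_jz_{ji}+d_i\big).
$$

Apply the law of large numbers, which the growth condition permits, and let $\epsilon\to0$. We obtain $\min_{\mathcal W}P^*\le\mathcal F(0)+o_P(1)$.

*Lower bound.* For $x\in\{0,\pm\delta\}$ let $g_j^x=-M_j'(a_j+jx)$ and $\beta_j^x=\{\alpha_jE(g_j^x)^2\}^{1/2}$. The values $g_j^x(z_{ji})$ lie in $I_j$ w.h.p. Inserting them in the maximum gives $P^*\ge H^x-o_P(1)$ uniformly on $\mathcal W$, where

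$$
H^x(\mathbf w,b)=\frac{\|\mathbf w\|^2}2+\sum_j\Big\{\alpha_jE\big[V_j^\sharp(g_j^x)-g_j^x(\boldsymbol\mu^T\mathbf w+jb+\|\mathbf w\|_jz)\big]-\beta_j^xR_j(\mathbf w)\Big\}.
$$

For $g=-M_j'(a)$ we have $V_j^\sharp(g)-ga=M_j(a)+q_jg^2/2$. Consequently

$$
H^x(\tilde{\mathbf w},w_0+x)\to\mathcal F(x)+\sum_jq_j(\beta_j^x-\beta_j)^2/2 .
$$

By (2),

$$
H^0=\text{const}+\tfrac12\|\mathbf w\|^2-2\eta\boldsymbol\mu^T\mathbf w+\sum_j\{\xi_j\sigma_j\|\mathbf w\|_j-\beta_jR_j(\mathbf w)\}.
$$

This function does not involve $b$ and is 1-strongly convex. Its gradient at $\tilde{\mathbf w}$ is $\sum_j\xi_j(\sigma_j/\|\tilde{\mathbf w}\|_j-1)\Sigma_j\tilde{\mathbf w}$, which tends to zero. Hence, on $\mathcal W$,

$$
P^*\ge\mathcal F(0)+\tfrac12\|\mathbf w-\tilde{\mathbf w}\|^2-o_P(1).
$$

The functions $H^{\pm\delta}$ are w.h.p. Lipschitz in $\mathbf w$ with a fixed constant $K'$. So on the faces $b=w_0\pm\delta$ we also have

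$$
P^*\ge\mathcal F(\pm\delta)-K'\|\mathbf w-\tilde{\mathbf w}\|-o_P(1).
$$

A point of $\mathcal W\setminus\mathcal S$ either lies on one of these faces or is bounded away from $\tilde{\mathbf w}$. Since $\mathcal F(\pm\delta)>\mathcal F(0)$, the two bounds show that $\min_{\mathcal W\setminus\mathcal S}P^*$ exceeds $\mathcal F(0)$ by a positive constant w.h.p. ∎

### Proof of Proposition 1(b) and (c)

Let $\mathcal H=L^2(\nu)\oplus L^2(\rho)\oplus L^2(\rho)$ and $\|w\|_j^2=\langle w,\ell_jw\rangle$. Define the orthogonal vectors $f_0=(1,0,0)$, $f_+=(0,\sqrt{\ell_+},0)$ and $f_-=(0,0,\sqrt{\ell_-})$. With $a_j=\langle f_0,w\rangle+jb+\sigma_jz$, consider the convex problem

$$
\min\ \tfrac12\|w\|^2+\sum_j\alpha_jEV_j(u_j)\quad\text{subject to}\quad \|w\|_j\le\sigma_j,\quad \sqrt{\alpha_j}\,\|u_j-a_j\|_{L^2}\le\langle f_j,w\rangle, \tag{A1}
$$

over $w\in\mathcal H$, $b,\sigma_\pm\in\mathbb R$ and square-integrable functions $u_\pm(z)$.

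Each $V_j(u)$ is at least a positive multiple of $(-u)_+$. A bound on the objective therefore bounds $w$, then $u_j-a_j$, then $b$ and $\sigma_j$. By weak lower semicontinuity a minimizer exists.

Slater's condition holds at $w=f_++f_-$ with large $\sigma_j$ and $u_j=a_j$. So the two constraints have multipliers $\tau_j,\beta_j\ge0$ satisfying complementary slackness. The constraint functions are continuous, so the subdifferential sum rule applies. It gives functions $g_j\in-\partial V_j(u_j)$ with $\sqrt{\alpha_j}\,g_j\in\beta_j\,\partial\|\cdot\|_{L^2}(u_j-a_j)$ and

$$
\alpha_+Eg_+=\alpha_-Eg_-=:\eta,\qquad \tau_j=-\alpha_jE(zg_j),\qquad 2\eta f_0+\sum_j\beta_jf_j\in w+\sum_j\tau_j\,\partial\|\cdot\|_j(w).
$$

*The case $w\ne0$.* Put $\xi_j=\tau_j/\|w\|_j$. Then $w=Q\,(2\eta f_0+\sum_j\beta_jf_j)$ and $\langle f_j,w\rangle=\beta_jq_j$.

If $\beta_j>0$, the second constraint is active. This gives $u_j-a_j=q_jg_j$ and $\beta_j^2=\alpha_jEg_j^2$. If $\beta_j=0$, both identities hold because all their terms vanish. Hence $u_j=\operatorname{prox}_{q_jV_j}(a_j)$.

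The function $\operatorname{prox}_{q_jV_j}(a)-a$ is nonincreasing, is positive at $0$, and tends to $0$ at $+\infty$. Since $\sigma_j\ge\|w\|_j>0$, it follows that $\tau_j>0$, and so $\sigma_j=\|w\|_j$. Computing $m=\langle f_0,w\rangle$ and $\|w\|_i^2$ gives (2)–(3) with $w_0=b$.

*The case $w=0$.* Here $u_j=jb+\sigma_jz$. Suppose that both losses are differentiable. Then $\tau_j=0$: by slackness if $\sigma_j>0$, and because $g_j$ is constant if $\sigma_j=0$. Hence $\eta=0$ and $g_j=0$. Thus $u_j$ minimizes $V_j$ almost surely, which forces $u_j>0$. This contradicts $Eu_++Eu_-=0$. So differentiable losses give regular classifiers.

Now suppose that the classifier is not regular, so that $w=0$. Replace each nondifferentiable loss, which is Lipschitz, by its Moreau envelope with parameter $\delta$. The new losses are admissible and differentiable, and they differ from the old ones by $O(\delta)$ uniformly. After minimization over the other variables, both (1) and (A1) are 1-strongly convex in the weight vector. Their minimizers therefore move by $O(\sqrt\delta)$, uniformly in $p$. Part (a) for the new losses gives $\|\hat{\mathbf w}\|\le O(\sqrt\delta)+o_P(1)$. Letting $\delta\to0$ proves (b).

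For (c), write $V=V_\pm$. If $w=0$, Jensen's inequality shows that the objective of (A1) is at least $(\alpha_++\alpha_-)V(0)$. The feasible point $w=\delta f_0$, $b=0$, $\sigma_j=\|w\|_j$, $u_j=a_j$ has objective

$$
(\alpha_++\alpha_-)\{V(0)+\delta V'(0)\|f_0\|^2\}+o(\delta),
$$

which is smaller for small $\delta$. So $w\neq0$ and the classifier is regular. Finally, $q_+=q_-$ and $\sigma_+=\sigma_-$ in a balanced model, and $Eg_j$ is strictly decreasing in $jw_0$. Hence (2) forces $w_0=0$. ∎

### Proof of Lemma 1

(a) For any real $k$ and any profile with tilt $t$,

$$
k+t=E\{\psi\cdot(k-z)\}\le E\{\psi\cdot(k-z)_+\}.
$$

The right side is at most $\{E\psi^2\,E(k-z)_+^2\}^{1/2}$, and it is also at most $L(k)\sup\psi$. The ramp attains the first bound at its own $k$, and no other profile does. The step attains the second at its own $k$. Therefore

$$
c_0(t)=\max_k\frac{(k+t)_+^2}{E(k-z)_+^2},\qquad c_1(t)=\max_k\frac{k+t}{L(k)}. \tag{A2}
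$$

The first two inequalities, convexity and monotonicity all follow. By Jensen's inequality and the nonnegativity of relative entropy,

$$
\log E\psi^2\ge E(\psi\log\psi)\ge E\{\psi\cdot(-tz-t^2/2)\}=t^2/2 .
$$

(b) Let $k$ be the threshold of the step, and put $\delta=L(k)/\Phi(k)=k+t$. Strict log-concavity gives $L(x)<L(k)e^{(x-k)/\delta}$ for $x\ne k$. Hence

$$
E(k+\delta-z)_+^2=2\int_{-\infty}^{k+\delta}L(x)\,dx<2e\delta L(k)=2e\delta^2\Phi(k).
$$

Using $k+\delta$ in (A2), we get

$$
c_0(t)>\frac{(2\delta)^2}{2e\delta^2\Phi(k)}=\frac2e\,c_1(t).
$$

As $x\to\infty$, we have $\Phi(-x)\sim\varphi(x)/x$, $L(-x)\sim\varphi(x)/x^2$ and $E(-x-z)_+^2\sim2\varphi(x)/x^3$.

For the step with threshold $-x$, $t-x=L(-x)/\Phi(-x)\sim1/x$. So $\varphi(x)\sim e\varphi(t)$ and $c_1(t)\sim t/\{e\varphi(t)\}$.

For the ramp with threshold $-x$, $t-x=E(-x-z)_+^2/L(-x)\sim2/x$. So $\varphi(x)\sim e^2\varphi(t)$ and $c_0(t)\sim2t/\{e^2\varphi(t)\}$. ∎

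### Proof of Theorems 1 and 2

For a regular classifier define $h_j=q_jg_j/\sigma_j$. Its profile is $\psi_j$, and (2) gives

$$
\varepsilon_j:=-E(zh_j)=q_j\xi_j/\alpha_j .
$$

**Lemma 2.** *(a) Every regular classifier satisfies $\varepsilon_j<\Phi(\kappa(t_j))$.*

*(b) If $t>0$ and $0<\varepsilon<\Phi(\kappa(t))$, there is a unique clipped ramp $h=\min\{(k-z)_+,x\}$, with $0<x<\infty$, such that $-E(zh)=\varepsilon$ and the profile $h/Eh$ has tilt $t$. The second moment of this profile is continuous in $t$ and is at most $c_1(t)$.*

*Proof.* (a) Drop the index $j$. The function $h$ is nonnegative, nonincreasing and 1-Lipschitz. With $f=-h'\in[0,1]$, we have $\varepsilon=\int f\varphi\in(0,1)$ and $Eh\ge\int f\Phi$. Let $\Phi(k)=\varepsilon$. Since $\Phi/\varphi$ is increasing,

$$
\int f\Phi-L(k)=\int\big(f(u)-1\{u<k\}\big)\Big\{\frac{\Phi(u)}{\varphi(u)}-\frac{\Phi(k)}{\varphi(k)}\Big\}\varphi(u)\,du\ \ge0 .
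$$

So $Eh\ge L(k)$, with equality only if $h=(k-z)_+$. That would make the proximal map bounded below, whereas the proximal map of a finite convex function is onto $\mathbb R$. Thus $t=\varepsilon/Eh<\Phi(k)/L(k)$, which means $k<\kappa(t)$.

(b) A clipped ramp has $-E(zh)=\Phi(k)-\Phi(k-x)$. Those with value $\varepsilon$ are parametrized by $y=\Phi(k-x)\in(0,1-\varepsilon)$, and

$$
Eh=\int_{k-x}^k\Phi(u)\,du=\int_y^{y+\varepsilon}\frac{v\,dv}{\varphi(\Phi^{-1}(v))}.
$$

This increases continuously and strictly in $y$, from $L(\Phi^{-1}(\varepsilon))$ to $\infty$. Since $t=\varepsilon/Eh$, existence, uniqueness and continuity follow.

Let $\psi=h/Eh$, and let $\chi$ be the step with the same tilt. By Lemma 1(a), $0\le\chi\le\sup\psi$. Pointwise, $\psi$ is the projection of the affine function $f=(k-z)/Eh$ onto $[0,\sup\psi]$. Hence $(f-\psi)(\chi-\psi)\le0$. The two profiles have the same mean and tilt, so $E\{f(\chi-\psi)\}=0$. It follows that $E\psi^2\le E(\psi\chi)$, and therefore $E\psi^2\le E\chi^2$. ∎

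**Lemma 3.** *Let $r\in\{0,1\}$. Suppose that $\xi_\pm>0$ and $T_\pm>0$ satisfy, for both classes,*

$$
\varepsilon_i:=\frac{q_i\xi_i}{\alpha_i}<\Phi(\kappa(T_i)),\qquad U_i:=B_i+\sum_jD_{ij}\frac{c_r(T_j)}{\alpha_j}\le\Big(\frac{T_i}{\xi_i}\Big)^2 .
$$

*Then there are costs for which the squared hinge classifier (if $r=0$) or the SVM (if $r=1$) is regular and has $s_i\ge2A/\sqrt{U_i}$. If the model is balanced, $\xi_+=\xi_-$ and $T_+=T_-$, the costs can be taken equal.*

*Proof.* For $0<t\le T_j$ we have $\varepsilon_j<\Phi(\kappa(t))$, because $\kappa$ is decreasing. If $r=0$, let $h_{j,t}=\varepsilon_j(k-z)_+/\Phi(k)$ with $k=\kappa(t)$. If $r=1$, let $h_{j,t}$ be the clipped ramp of Lemma 2(b) with $\varepsilon=\varepsilon_j$.

In both cases $-E(zh_{j,t})=\varepsilon_j$ and the profile has tilt $t$. Its second moment $\hat c_j(t)$ is continuous and at most $c_r(T_j)$. The map

$$
(t_+,t_-)\mapsto\Big(\xi_i\Big\{B_i+\sum_jD_{ij}\hat c_j(t_j)/\alpha_j\Big\}^{1/2}\Big)_{i=\pm}
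$$

therefore sends the box $\prod_i[\xi_i\sqrt{B_i},T_i]$ into itself. By Brouwer's theorem it has a fixed point $(t_+,t_-)$, and $(t_i/\xi_i)^2\le U_i$. In the symmetric case we take a fixed point on the diagonal. Write $h_j$, $\psi_j$, $k_j$ and $c_j$ for the corresponding functions, profiles, thresholds and second moments.

We must still place the point $u=1$ of the loss at both thresholds. Since $0\le h_j\le(k_j-z)_+$ and $Eh_j=\varepsilon_j/t_j$,

$$
\frac{q_j\xi_jc_j}{\alpha_jt_j}=E(\psi_jh_j)\le E\{\psi_j\cdot(k_j-z)\}=k_j+t_j .
$$

The inequality $(\xi_+\ell_++\xi_-\ell_-)Q<1$ gives $\sum_i\xi_iB_i<4A$ and $\sum_i\xi_iD_{ij}<q_j$. The fixed point equation then yields

$$
\sum_i\frac{t_i^2}{\xi_i}<4A+\sum_j\frac{q_jc_j}{\alpha_j}.
$$

Combining the last two displays, we get $4A+\sum_jk_jt_j/\xi_j>0$. We may thus define

$$
\eta=\frac2{4A+\sum_jk_jt_j/\xi_j}>0,\qquad m=2\eta A,\qquad \sigma_j=\frac{\eta t_j}{\xi_j},\qquad w_0=\frac{\sigma_-k_--\sigma_+k_+}2 .
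$$

With these values, $1-a_j=\sigma_j(k_j-z)$ in both classes.

For $V_j=C_j(1-u)_+^2$,

$$
\operatorname{prox}_{q_jV_j}(a)-a=\frac{2q_jC_j}{1+2q_jC_j}(1-a)_+ .
$$

We choose $C_j$ so that the fraction equals $\varepsilon_j/\Phi(k_j)$, which lies in $(0,1)$.

For $V_j=C_j(1-u)_+$,

$$
\operatorname{prox}_{q_jV_j}(a)-a=\min\{(1-a)_+,q_jC_j\}.
$$

We choose $C_j=\sigma_jx_j/q_j$, where $x_j$ is the height of the clipped ramp.

In either case $g_j=\sigma_jh_j/q_j$. Hence $\alpha_jEg_j=\eta$ and $-\alpha_jE(zg_j)=\xi_j\sigma_j$, which is (2). The fixed point equation is (3). Finally, $s_i=2A\xi_i/t_i\ge2A/\sqrt{U_i}$. ∎

Now take the competitor's $\xi_\pm$ and set $T_j=t_j$. Lemma 2(a) gives the first hypothesis of Lemma 3 at $\alpha_\pm$, and therefore also at any larger sample ratios.

For Theorem 1 take $r=0$. Since $c_0(t_j)\le c_j$, (4) gives $U_i\le(t_i/\xi_i)^2$, and so $s_i'\ge s_i$. All $D_{ij}$ are positive, so both inequalities are strict unless both profiles are ramps. In that case $\operatorname{prox}_{q_jV_j}(a)-a$ is a multiple of $(b_j-a)_+$ for some $b_j$, and the multiple is less than one by Lemma 2(a). Then $V_j'(u)$ is a negative multiple of $(b_j-u)_+$, as claimed.

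For Theorem 2 take $r=1$ and the ratios $\gamma\alpha_j$. By Lemma 1,

$$
\frac{c_1(t_j)}{\gamma\alpha_j}<\frac{c_0(t_j)}{\alpha_j}\le\frac{c_j}{\alpha_j}.
$$

Hence $U_i<(t_i/\xi_i)^2$ and $s_i'>s_i$.

To obtain equal costs in a balanced model, let bars denote averages over the two classes, and use $\bar\xi$ and $T=\bar t$ for both. This leaves $Q$ and the common ratio $t_j/\xi_j=\sigma/\eta$ unchanged. By convexity, $c_0(\bar t)\le\bar c$.

It remains to check the first hypothesis of Lemma 3. The number $Eh_j=\varepsilon_j/t_j$ is the same in both classes. By Lemma 2(a) it is less than $L(\kappa(t_j))$ for both $j$, and hence less than $L(\kappa(\bar t))$. Multiplying by $\bar t$ gives $\bar\varepsilon<\Phi(\kappa(\bar t))$. The argument above now applies. ∎

### Proof of Theorem 3

In the one-spike model, $\rho=\delta_{(1,1)}$ and $\nu$ puts mass $\mu^2/2$ on each of $(1,1)$ and $(1+\omega,1+\omega)$. Put $\theta=2\bar\xi/(1+2\bar\xi)\in(0,1)$ and

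$$
\tilde A=\frac12\Big(1+\frac1{1+\theta\omega}\Big),\qquad \tilde B=\frac12\Big(1+\frac{1+\omega}{(1+\theta\omega)^2}\Big).
$$

By (4), every regular classifier satisfies $\bar\varepsilon=\theta/\alpha$ and

$$
\bar t^{\,2}=\theta^2\Big(\mu^2\tilde B+\frac{\bar c}\alpha\Big),\qquad \frac{\mu^2}{s^2}=F(\theta)+\frac{\bar c}{\alpha\mu^2\tilde A^2}, \tag{A3}
$$

where $F=\tilde B/\tilde A^2$. Direct expansion gives

$$
F(\theta)=\frac{2(1+\omega)}{2+\omega}+\frac{2\omega^2(1-\theta)^2}{(2+\omega)(2+\theta\omega)^2}=1+\frac\omega2-\frac{\omega^2\theta\{4-\theta(2-\omega)\}}{2(2+\theta\omega)^2}. \tag{A4}
$$

In this model Lemma 3 reads as follows. If $\theta/\alpha<\Phi(\kappa(T))$ and $\theta^2\{\mu^2\tilde B+c_r(T)/\alpha\}\le T^2$, then suitable equal costs achieve

$$
\frac{\mu^2}{s^2}\le F(\theta)+\frac{c_r(T)}{\alpha\mu^2\tilde A^2}. \tag{A5}
$$

Take $\omega=1$ and write $\Delta^2=3\mu^2/4$. At $\theta=1$ we have $\tilde A=\tilde B=3/4$ and $F=4/3$. By Lemma 1(b) and continuity, we can choose $\mu$ and $T>\Delta$ so that $c_1(\Delta)>\gamma c_0(T)$.

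Let $\alpha\to\infty$. For large $\alpha$, (A5) applies with $r=0$ and $\theta=1-1/\alpha$. The squared hinge classifier therefore achieves

$$
\limsup\ \alpha\Big(\frac{\mu^2}{s^2}-\frac43\Big)\le\frac{16c_0(T)}{9\mu^2}. \tag{A6}
$$

Suppose that, along a sequence $\alpha\to\infty$, some regular SVM at $\gamma\alpha$ does at least as well. By (A3) and (A4), its parameters satisfy $\theta\to1$, $\bar c=O(1)$, $\bar t\to\Delta$ and $\varepsilon_j\to0$.

Each $h_j$ is a clipped ramp. Its profile equals its supremum with some probability $y_j$, and is positive with probability $y_j+\varepsilon_j$. The Cauchy–Schwarz inequality and Lemma 1(a) give

$$
\frac1{c_j}\le y_j+\varepsilon_j\le\frac1{\sup\psi_j}+\varepsilon_j\le\frac1{c_1(t_j)}+\varepsilon_j .
$$

Since $c_j$ is bounded, $c_j\ge c_1(t_j)-o(1)$. By convexity, $\liminf\bar c\ge c_1(\Delta)$. Then (A3) shows that this SVM has

$$
\liminf\ \alpha\Big(\frac{\mu^2}{s^2}-\frac43\Big)\ge\frac{16c_1(\Delta)}{9\gamma\mu^2},
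$$

which exceeds the bound in (A6). This contradiction proves the theorem for all large $\alpha$. ∎

### Proof of Theorem 4

Fix a constant $J>0$, to be chosen later. Put $\omega=\sqrt{2J/\mu}$ and let $\mu\to\infty$. We compare classifiers through

$$
\mathcal D=\mu^2\Big(\frac{\mu^2}{s^2}-1-\frac\omega2\Big),
$$

which is decreasing in $s$. By (A4),

$$
\mu^2\Big\{F(\theta)-1-\frac\omega2\Big\}=-J\mu\theta\,\frac{4-\theta(2-\omega)}{(2+\theta\omega)^2}. \tag{A7}
$$

*The SVM.* Fix $\tau>0$. For large $\mu$, (A5) applies with $r=1$, $\theta=\tau/\mu$ and $T=\tau+1$. The SVM at $\alpha$ therefore achieves

$$
\limsup\mathcal D\le c_1(\tau+1)/\alpha-J\tau. \tag{A8}
$$

In particular, its separation tends to infinity.

*The competitor.* The loss $V$ is differentiable, so every choice of costs gives a regular classifier. Suppose that, along a sequence $\mu\to\infty$, some choice at $\gamma\alpha$ does at least as well as this SVM.

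Since $\tilde B\ge1/(1+\omega)$, (A3) gives $\theta\mu\le\bar t\sqrt{1+\omega}$. The fraction in (A7) is at most one, and $\tilde A\le1$. Hence

$$
\mathcal D\ge\frac{\bar c}{\gamma\alpha}-J\bar t\sqrt{1+\omega}. \tag{A9}
$$

By Lemma 1(a) and convexity, $\bar c\ge e^{\bar t^{\,2}/2}$. Since $\mathcal D$ is bounded above, $c_\pm$ and $t_\pm$ are bounded. Pass to a subsequence along which they converge, and along which $jw_0\ge0$ for a fixed class $j$.

For this class, $Eh_j=\theta/(\gamma\alpha\bar t)\to0$. Monotonicity gives $h_j(z)\le Eh_j/\Phi(z)\to0$ and $\psi_j(z)\le1/\Phi(z)$ for every $z$. By Helly's theorem, a further subsequence of $\psi_j$ converges pointwise to a finite function $\psi$. The $\psi_j$ are bounded in $L^2$. So $\psi$ is a profile with tilt $\lim t_j$, and $E\psi^2\le\lim c_j$.

We next identify $\psi$. Put $u_0=m+jw_0$, so that $u_0/\sigma\ge s\to\infty$. The profile $\psi_j(z)$ is proportional to $-V'(u(z))$, where $u(z)=u_0+\sigma\{z+h_j(z)\}$. For fixed $z<z'$ and large $\mu$ we have $u(z)>0$, and

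$$
\log\frac{\psi_j(z)}{\psi_j(z')}=\int_{u(z)}^{u(z')}\Lambda(u)\,du .
$$

After passing to a subsequence, there are two cases.

- If $u_0$ is bounded, then $\sigma\to0$. Since $\Lambda$ is locally bounded, the integral tends to zero.
- If $u_0\to\infty$, then $u(z)/u_0\to1$ and $u(z')/u_0\to1$. By the uniform convergence theorem for regularly varying functions (Bingham et al., 1987), the integral equals $\sigma\Lambda(u_0)(z'-z)(1+o(1))$.

Along a further subsequence, the integral thus converges to $t^*(z'-z)$ for some $t^*\in[0,\infty]$ that does not depend on $z$ and $z'$. The value $t^*=\infty$ would force $\psi\equiv0$, which is impossible. Hence $\psi(z)=\exp(-t^*z-t^{*2}/2)$, with tilt $t^*$ and second moment $e^{t^{*2}}$.

Let $K=\lim(c_++c_-)$. We have shown that $\lim t_j\le\sqrt{\log K}$. For the other class, Lemma 1(a) gives $\lim t_{-j}\le\sqrt{2\log K}$. Since $(1+\sqrt2)/2<1.21$, (A9) yields

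$$
\liminf\mathcal D\ge\frac K{2\gamma\alpha}-1.21\,J\sqrt{\log K}. \tag{A10}
$$

*The choice of $J$.* For large $J$, the right side of (A10) is at least $-1.3\,J\sqrt{\log J}$ for every $K\ge1$. For $K\le J^{1.1}$ this follows from $1.21\sqrt{1.1}<1.3$. For $K>J^{1.1}$ the right side is positive.

Now take $\tau=1.4\sqrt{\log J}$. By Lemma 1(b), $c_1(\tau+1)=J^{0.98+o(1)}$ as $J\to\infty$. The right side of (A8) is then $-(1.4+o(1))J\sqrt{\log J}$.

For a large $J$ depending only on $\alpha$ and $\gamma$, (A8) and (A10) contradict the assumption that the competitor does at least as well as the SVM. The theorem therefore holds for all sufficiently large $\mu$. ∎
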